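\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\deq{\triangleq}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cY{\mathcal{Y}}
\def\tO{\tilde O}
\def\mmse{\mathsf{mmse}}
\def\reg{\mathsf{reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On MMSE Estimation from Observations Quantized at Several Sites: The Rate--Regret Tradeoff to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the communication needed to bring the MMSE regret down to any power of $1/n$ below the statistical error, when several sites each hold $n$ conditionally independent observations of a $p$-dimensional random vector. Bounds that match to within $O(\log\log n)$ bits are obtained for (1) separate quantization at each site, where the whole rate region is expressed through the ranks of the successive derivatives of the log-likelihood, and (2) unrestricted interaction, where three rounds are optimal if these ranks are full and the prior decays smoothly at its edge. For full-rank models, which include Cauchy and Student noise, regret $n^{-2a}$ costs on the order of $a^{p+1}\log n$ bits, whereas order $a\log n$ suffices for a single encoder. Interaction saves a factor that tends to $2^{p+1}$ as $a$ grows.
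\end{abstract}

\section{Introduction}

Under quadratic loss the best estimator is the posterior mean, and it depends on all of the data. When the data are held at several sites, each site can pass on only a finite description of its share. The price of this restriction is the \emph{MMSE regret}: the amount by which the best achievable mean-square error exceeds that of the full-data posterior mean.

For a single encoder, Wolf and Ziv \cite{WZ} showed that it is optimal to quantize the posterior mean itself. A bounded $p$-dimensional target can therefore be estimated with regret $O(k^{-2/p})$ from a $k$-valued message, whatever the observation model. Lee, Raginsky, and Moulin \cite{LRM} gave nonasymptotic regret bounds for this problem, which in the scalar case change form when $k^2$ crosses the sample size. Their motivation was data collected at several remote locations. In that situation, however, no encoder can compute the posterior mean, and the reduction of Wolf and Ziv is unavailable.

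Work on several encoders has mostly addressed the leading order of the risk \cite{HA,XR,BHO}. Cai and Wei \cite{CW} found the minimax rates for a Gaussian mean by dividing the bits between localization and refinement, and Hayashi and Tan \cite{HT} showed that an approximately sufficient statistic takes about $\frac p2\log n$ nats. Beyond the leading order, the geometry of the model matters. Liu and Ihler \cite{LI} proved that any combination of local maximum-likelihood estimates misses the global one by order $n^{-2}$ in mean square, unless Efron's curvature \cite{Efr} vanishes. The remedy of also reporting higher derivatives of the log-likelihood goes back to Fisher \cite{Fis}, and polynomial summaries are used in \cite{Mic,HAB,MCJ}. To our knowledge, it has remained open how many bits a given regret requires in a general smooth model, and whether other messages, or interaction, could do much better.

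We answer these questions for $M\ge2$ sites with $n$ observations each and regret $\epsilon^2$, where $\epsilon\le n^{-1/2}$ is polynomially small. Let $d_j$ be the number of new linearly independent statistics among the $j$th-order derivatives of the log-likelihood of one observation. Up to $O(\log\log n)$, the results are as follows.
\begin{itemize}
\item Separate quantizers with $k_1,\ldots,k_M$ cells attain regret $\epsilon^2$ if and only if $\log k_i\ge\Gamma$ for each $i$ and $\sum_i\log k_i\ge\frac p2\log n+M\Gamma$, where
\begin{align}\label{eq:Gamma}
\Gamma\deq\sum_{j\ge1}d_j\log_+\frac{n^{-j/2}}{\epsilon}.
\end{align}
Thus a new regime begins at each regret level $n^{-j}$ with $d_j>0$. The converse assumes a Cram\'er condition. For a scalar target and an alphabet of $d+1$ letters, $\Gamma$ is replaced by $\min\{\Gamma,\frac d2\log n\}$.
\item If every $d_j$ is as large as possible and the prior decays smoothly at its edge, the least total communication over all interactive protocols is $\frac p2\log n+M\Gamma^*$, where
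\begin{align}\label{eq:Gammastar}
\Gamma^*\deq p\log\frac{n^{-1/2}}{\epsilon}+\sum_{j\ge2}e_j\log_+\frac{n^{-j}}{\epsilon},
\qquad e_j\deq\sum_{l=2}^j(-1)^{j-l}d_l .
\end{align}
Three rounds suffice. The alternating sums come from the approximate central symmetry of the posterior.
\end{itemize}

\noindent{\bf Notation.} Logarithms are natural, $\log_+\deq\max\{\log,0\}$, $[k]\deq\{1,\ldots,k\}$, and $\|\cdot\|$ is the Euclidean norm (for a polynomial, that of its coefficients). Derivatives $\partial^\alpha$ act on the parameter. Throughout, $A\ge1$ is an arbitrary fixed integer, $n$ is large, and
\begin{align}\label{eq:range}
n^{-A}\le\epsilon\le n^{-1/2},\qquad \delta\deq\epsilon\sqrt n,\qquad \tau_j\deq n^{(1-j)/2},\qquad r\deq2A .
\end{align}
Constants $c,C>0$ may depend on the model, the prior, $p$, $M$, and $A$, but not on $n$ or $\epsilon$. We write $a\preceq b$ for $a=O(b)$, and $a=\tO(b)$ for $\|a\|\le b\log^Cn$.

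\section{Regret criteria and some preliminary estimates}

Let $Y$ have a continuous density $f$ on $\cY=[-1,1]^p$. Site $i\in[M]$ observes a sample $X^i=(X^i_1,\ldots,X^i_n)$. Given $Y=y$, all $Mn$ observations are i.i.d.\ with law $P_y$, and we write $\Pr_y,\E_y$ for this conditioning. Put $\eta\deq\E[Y|X^1,\ldots,X^M]$. By orthogonality, every estimator satisfies $\E\|Y-\hat Y\|^2=\mmse+\E\|\eta-\hat Y\|^2$. The regret of separate quantization is therefore
\begin{align*}
\reg_{k_1,\ldots,k_M}\deq\inf\E\big\|\eta-\hat Y\big(q_1(X^1),\ldots,q_M(X^M)\big)\big\|^2,
\end{align*}
where the infimum is over all measurable $[k_i]$-valued maps $q_i$ and all decoders $\hat Y$.

In an \emph{interactive protocol} the sites write on a public board. The board determines who writes next and when to stop, each symbol depends on the board and on the writer's sample, and $\hat Y$ is a function of the final transcript. The inputs that produce a given transcript form a product set $E_1\times\cdots\times E_M$. Let $\reg^*_k$ be the infimum of the regret over protocols with at most $k$ transcripts. Randomization helps in neither setting, since the best seed can be fixed.

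We assume the following about the model.
\begin{enumerate}
\item[(C.1)] $P_y$ has a positive density $e^{\ell(x,y)}$ with respect to a fixed measure, and $\ell$ is $C^\infty$ in $y$. For each $\alpha\ne0$ there is $\lambda>0$ such that
$\sup_y\E_y\exp\big(\lambda\sup_{w\in\cY}|\partial^\alpha\ell(X^1_1,w)|\big)<\infty$.
\item[(C.2)] $D(y,w)\deq D(P_y\|P_w)\ge c\|y-w\|^2$ for all $y,w\in\cY$.
\end{enumerate}
Let $N_j(y)$ be the rank of the covariance matrix, under $P_y$, of the vector $J_j(\cdot,y)\deq(\partial^\alpha\ell(\cdot,y))_{1\le|\alpha|\le j}$. Define
\begin{align*}
N_j\deq\max_{y\in\cY}N_j(y),\qquad N_0\deq0,\qquad d_j\deq N_j-N_{j-1}.
\end{align*}
By (C.2), $d_1=p$. We call the model \emph{fully curved} if $d_j=\binom{p+j-1}{j}$ for all $j$. Except for finite alphabets, the lower bounds also use the usual nonlattice condition of higher-order asymptotics.
\begin{enumerate}
\item[(C.3)] For almost every $y$ and all $j$, we have $N_j(y)=N_j$, and the characteristic function $\varphi$ of $J_j(\cdot,y)$ under $P_y$, taken in coordinates on the affine hull of its support, satisfies $\limsup_{\|s\|\to\infty}|\varphi(s)|<1$.
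\end{enumerate}

\begin{remark}
Condition (C.3) holds if the dominating measure is Lebesgue measure on a connected open set and $\ell$ is jointly real-analytic. The rank then drops only on the zero set of an analytic determinant. Moreover, the $x$-derivatives of $J_j$ span the directions of its affine hull. Hence the analytic map $(x_1,\ldots,x_{N_j})\mapsto\sum_tJ_j(x_t,y)$ has rank $N_j$ somewhere, and so almost everywhere. Its law has a density, and $\varphi\to0$ at infinity.
\end{remark}

\begin{remark}
A full exponential family has $d_j=0$ for $j\ge2$. At the other extreme, additive multivariate Student or Cauchy noise satisfies (C.1)--(C.3) and is fully curved. Indeed, up to scaling and an additive constant, $\ell(x,y)=-\log(1+\|x-y\|^2)$. The formula $\log(1+\|x\|^2)=\int_0^\infty(1-e^{-s\|x\|^2})e^{-s}s^{-1}\d s$ shows that the Fourier transform of this function has no zeros away from the origin. So no nontrivial combination of its derivatives is constant.
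\end{remark}

For a sample $x=(x_1,\ldots,x_n)$, let $L_x(w)\deq\sum_t\ell(x_t,w)$, and define the fluctuation $W_{x,y}$ by
\begin{align}\label{eq:W}
L_x(w)-L_x(y)=-nD(y,w)+\sqrt n\,W_{x,y}(w).
\end{align}
Set $|W|\deq\max_{1\le|\alpha|\le r+1}\sup_{\cY}|\partial^\alpha W|$. The object that the sites will quantize is the polynomial
\begin{align*}
\theta_{x,y}(u)\deq\sum_{1\le|\alpha|\le r}\tau_{|\alpha|}S_\alpha\frac{u^\alpha}{\alpha!},
\qquad S_\alpha\deq\partial^\alpha W_{x,y}(y).
\end{align*}

\begin{lemma}\label{lem:basic}
Under (C.1)--(C.2), the following hold uniformly in $n$ and in $y,z,y+u/\sqrt n\in\cY$.
\begin{enumerate}
\item[(i)] $\Pr_y[|W_{X^i,y}|>t]\le2e^{-ct}$.
\item[(ii)] $D(y,\cdot)$ has bounded derivatives of each order. At $y$ its gradient vanishes, and its Hessian is the covariance matrix $I(y)$ of the score.
\item[(iii)] $|W_{x,z}|\le|W_{x,y}|+C\sqrt n\|z-y\|$.
\item[(iv)] $-C\|u\|^2-C|W_{x,y}|\|u\|\le L_x(y+u/\sqrt n)-L_x(y)\le-c\|u\|^2+C|W_{x,y}|\|u\|$.
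\item[(v)] $|\sqrt n\,W_{x,y}(y+u/\sqrt n)-\theta_{x,y}(u)|\le C|W_{x,y}|\,n^{-A}\|u\|^{r+1}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $\alpha\ne0$, $\partial^\alpha W_{X^i,y}(w)$ is a normalized sum of centered i.i.d.\ subexponential variables. By Bernstein's inequality its subexponential Orlicz norm is bounded. On a cube, $\sup|\phi|\le C\sum_{|\beta|\le p}\int|\partial^\beta\phi|$, so the triangle inequality for the Orlicz norm gives (i).

Condition (C.1) allows differentiation under the expectation, both in $D(y,w)$ and, near $w=y$, in the identity $\E_ye^{\ell(X^1_1,w)-\ell(X^1_1,y)}=1$. This gives (ii). For (iii), note that $\partial^\alpha(W_{x,z}-W_{x,y})(w)=\sqrt n(\E_y-\E_z)\partial^\alpha\ell(X^1_1,w)$. By Cauchy--Schwarz this is at most $C\sqrt n$ times the Hellinger distance between $P_y$ and $P_z$, and that distance is at most $\sqrt{D(y,z)}\le C\|y-z\|$. Finally, (iv) follows from \eqref{eq:W}, (C.2), and (ii), and (v) is Taylor's theorem with $\tau_{r+1}=n^{-A}$.
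\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
(i) Let $\cB\subset\cY$ be determined by the data, and let $\eta_\cB$ be the mean of the posterior conditioned on $\cB$ (zero if $\cB$ is null). Then $\E\|\eta-\eta_\cB\|^2\le4p\,\Pr[Y\notin\cB]$.

(ii) Let $U\sim\pi$ with $\|U\|\le R$, let $|g|\le\gamma$, and let $\psi(t)$ be the mean of the law proportional to $e^{tg}\pi$. Then $\|\psi^{(l)}(t)\|\le C_lR\gamma^l$. With $\bar g\deq g(U)-\E g(U)$,
\begin{align*}
\psi'(0)=\E[U\bar g],\qquad\psi''(0)=\E[(U-\E U)\bar g^2].
\end{align*}
\end{lemma}

\begin{IEEEproof}
For (i), use $\|\eta-\eta_\cB\|\le2\sqrt p\,\Pr[Y\notin\cB|X^1,\ldots,X^M]$. For (ii), $\psi^{(l)}(t)$ is the joint cumulant of $U$ and $l$ copies of $g(U)$ under the tilted law.
\end{IEEEproof}

\section{The case of separate quantizers}\label{sec:sep}

We first treat sites that cannot hear one another. In the notation \eqref{eq:range}, $\Gamma=\sum_{j\le r}d_j\log_+(\tau_j/\delta)$.

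\begin{theorem}\label{thm:sep}
Let $M\ge2$ and assume (C.1)--(C.2). There is a constant $C$ such that the following hold for $n\ge C$ and $n^{-A}\le\epsilon\le n^{-1/2}$.
\begin{enumerate}
\item[(a)] We have $\reg_{k_1,\ldots,k_M}\le\epsilon^2$ whenever
\begin{align}\label{eq:region}
\min_i\log k_i\ge\Gamma+\Delta
\quad\text{and}\quad
\sum_i\log k_i\ge\frac p2\log n+M\Gamma+\Delta
\end{align}
with $\Delta=C\log\log n$.
\item[(b)] If (C.3) holds and $\reg_{k_1,\ldots,k_M}\le\epsilon^2$, then \eqref{eq:region} holds with $\Delta=-C$.
\end{enumerate}
\end{theorem}

The term $\frac p2\log n$ locates $Y$ and may be divided among the sites at will, as in the Gaussian problem of \cite{CW}. The term $\Gamma$ describes the shape of a local likelihood, and every site must pay it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}(a)]
It suffices to attain regret $\tO(\epsilon^2)$. Indeed, we may then replace $A$ by $A+1$ and $\epsilon$ by $\epsilon/\log^Cn$, which changes $\Gamma$ by $O(\log\log n)$.

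Let $\cT$ be the event that $|W_{X^i,Y}|\le C\log n$ for all $i$. By Lemma~\ref{lem:basic}(i), we can make $\Pr[\cT^c]\le n^{-2A}$. A site sends a default symbol when a quantity is out of range, and the final output is projected onto $\cY$. So $\cT^c$ contributes $O(\epsilon^2)$ to the regret, and we work on $\cT$.

\emph{Location.} Site $i$ finds a maximizer $y_i$ of $L_{X^i}$ on the grid $n^{-1/2}\Z^p\cap\cY$. Comparison with the grid point nearest to $Y$, using Lemma~\ref{lem:basic}(iv), gives $\sqrt n\|y_i-Y\|\preceq\log n$. Then $|W_{X^i,y_i}|\preceq\log n$ by Lemma~\ref{lem:basic}(iii). Each site sends the integer vector $v_i=\sqrt n\,y_i$ modulo $\lceil\log^2n\rceil$, which reveals all differences $v_i-v_1$.

Let $H=2\lfloor\sqrt n\rfloor+1$. The additive map $\phi(v)=\sum_lH^{l-1}v^{(l)}$ sends the possible values of $v_i$ injectively into an interval of $H^p$ integers. Site $i$ reserves $\Gamma+O(\log\log n)$ nats for the preceding message and the next step. With the rest of its budget it sends $\phi(v_i)$ modulo the largest power $m_i\ge1$ of the $i$th prime that fits. By \eqref{eq:region}, $\prod_im_i\ge H^p$. Using the differences, the decoder obtains $\phi(v_1)$ modulo every $m_i$. The Chinese remainder theorem then yields $y_1$, and hence every $y_i$.

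\emph{Shape.} Let $S_{\le j}$ collect the numbers $S_\alpha$, $|\alpha|\le j$, computed from $X^i$ at $y_i$. It has norm $O(\log n)$. Since the laws $P_y$ are mutually absolutely continuous, it lies almost surely in a subspace that is determined by $y_i$ and has dimension at most $N_j$.

Let $s$ be the largest index with $\tau_s\ge\delta$. Site $i$ describes $S_{\le s}$ to accuracy $(\delta/\tau_s)\log n$, using $O((\tau_s/\delta)^{N_s})$ cells. Then, for $j=s-1,\ldots,1$, it refines $S_{\le j}$ from accuracy $(\delta/\tau_{j+1})\log n$ to accuracy $(\delta/\tau_j)\log n$, using $O((\tau_j/\tau_{j+1})^{N_j})$ cells. By summation by parts, the product of these numbers is $O(e^\Gamma)$. The decoder sets the coefficients of degree above $s$ to zero and obtains a polynomial $\hat\theta_i=\theta_{X^i,y_i}+\tO(\delta)$.

\emph{Fusion.} Let $\cB=\{w\in\cY:\sqrt n\|w-y_1\|\le\log^2n\}$, which contains $Y$. The decoder outputs the mean of the density on $\cB$ proportional to
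\begin{align*}
f(w)\exp\sum_i\big[-nD(y_i,w)+\hat\theta_i(\sqrt n(w-y_i))\big].
\end{align*}
By \eqref{eq:W} and Lemma~\ref{lem:basic}(v), the exponent equals $\sum_iL_{X^i}(w)$ up to a constant and an error $\tO(\delta)$. Lemma~\ref{lem:tilt}(ii) with $l=1$, applied to $U=\sqrt n(w-y_1)$, shows that the output is $\eta_\cB+\tO(\epsilon)$. Lemma~\ref{lem:tilt}(i) completes the proof.
\end{IEEEproof}

All of our lower bounds are proved by contradiction, starting from the same reduction. Take a sequence of schemes, with $n\to\infty$ and regret $O(\epsilon^2)$, in which $\hat Y$ is a function of a $k$-valued message (a tuple of indices or a transcript). Let $R_n\to\infty$, and let $k(y)$ be the number of message values whose output lies within $R_n/\sqrt n$ of $y$. Then $\int k(y)\d y\preceq R_n^pn^{-p/2}k$. Apply Fatou's lemma to the sum of the two normalized quantities below. For almost every $y$ with $f(y)>0$, we get a subsequence along which
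\begin{align}\label{eq:fatou}
\E_y\|\eta-\hat Y\|^2\preceq\epsilon^2,\qquad k(y)\preceq R_n^pn^{-p/2}k.
\end{align}
Since $R_n$ may grow arbitrarily slowly, a bound $k(y)\succeq K_n$ rules out $k/(n^{p/2}K_n)\to0$.

Fix such a $y$, interior to $\cY$ and outside the null set of (C.3), and fix the subsequence. Constants may now depend on both. After a linear change of coordinates, which affects only constants, $MI(y)$ is the identity matrix. Write $\theta_x\deq\theta_{x,y}$ and $\zeta\deq\sqrt n(\hat Y-y)$. For a constant $t_0\in(0,1/2]$, arbitrary in this section, let
\begin{align*}
\cG\deq\{x:\ |W_{x,y}|\le T,\ \|\nabla W_{x,y}(y)\|\le t_0\}.
\end{align*}
By the central limit theorem and Lemma~\ref{lem:basic}(i), $\Pr_y[X^i\in\cG]\ge c$ if the constant $T$ is large. Let $\nu$ be the law of $X^i$ under $\Pr_y$ conditioned on $\cG$. On $\cG$, the linear part of $\theta_x$ has norm at most $t_0$, and the remaining part has norm $O(n^{-1/2})$.

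Let $\cP$ be the space of polynomials on $\R^p$ of degree at most $r$ with no constant term, and let $\theta^{\rm lin}$ be the linear part of $\theta\in\cP$. Fix a smooth compactly supported $\sigma:\R\to\R$ with $\sigma(t)=t$ on $[-1,1]$. Define $F_n(\theta)\in\R^p$ as the mean of the density proportional to
\begin{align*}
\omega_n(u)\exp\big[\theta^{\rm lin}(u)+\sigma\big(\theta(u)-\theta^{\rm lin}(u)\big)\big],
\end{align*}
where
\begin{align*}
\omega_n(u)\deq f(y+u/\sqrt n)\,e^{-MnD(y,\,y+u/\sqrt n)}\,\mathbf 1\{\|u\|\le\log n\}.
\end{align*}
Define $F$ in the same way with $e^{-\|u\|^2/2}$ in place of $\omega_n$. The cutoff $\sigma$ makes these maps smooth on all of $\cP$, uniformly in $n$.

\begin{lemma}\label{lem:local}
$F_n\to F$ with all derivatives, uniformly on bounded subsets of $\cP$. Moreover,
\begin{align}\label{eq:local}
\int\Big\|F_n\Big(\sum_i\theta_{x^i}\Big)-\zeta\Big\|^2\d\nu^M\preceq\delta^2 .
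\end{align}
\end{lemma}

\begin{IEEEproof}
We have $\omega_n(u)\to f(y)e^{-\|u\|^2/2}$ and $\omega_n(u)\le Ce^{-c\|u\|^2}$. On a bounded set of $\theta$, each $\theta$-derivative of the exponential factor is at most $Ce^{C\|u\|}$, and the normalizing integrals are bounded below. Dominated convergence gives the first claim.

On $\cG^M$, Lemma~\ref{lem:basic}(iv) shows that restricting the posterior of $u=\sqrt n(Y-y)$ to $\|u\|\le\log n$ moves its mean by $O(e^{-c\log^2n})$. On this ball, replace each $\sqrt n\,W_{x^i,y}$ by $\theta_{x^i}$. By Lemmas~\ref{lem:basic}(v) and \ref{lem:tilt}(ii), the mean moves by $\tO(n^{-A})=o(\delta)$. The nonlinear part of $\sum_i\theta_{x^i}$ is $\tO(n^{-1/2})$ on the ball, so $\sigma$ leaves it unchanged. Thus $\sqrt n(\eta-y)=F_n(\sum_i\theta_{x^i})+o(\delta)$ on $\cG^M$. Now use \eqref{eq:fatou} and $\nu^M\le C\,\Pr_y$.
\end{IEEEproof}

The next lemma explains why a site must describe its whole polynomial. The other sites move the posterior around, and every coefficient matters for some of its positions.

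\begin{lemma}\label{lem:sep}
Let $Z$ be the sum of $M-1$ independent copies of $\theta_X$, $X\sim\nu$. For large $n$ and all $x,x'\in\cG$,
\begin{align*}
\E\|F_n(\theta_x+Z)-F_n(\theta_{x'}+Z)\|^2\ge c\|\theta_x-\theta_{x'}\|^2 .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Otherwise the left side is $o(\|\theta_x-\theta_{x'}\|^2)$ along some sequence of $n,x,x'$ with $\theta_x\ne\theta_{x'}$. Pass to a subsequence along which $(\theta_x-\theta_{x'})/\|\theta_x-\theta_{x'}\|\to g\ne0$, $\theta_x\to h$, $\theta_{x'}\to h'$, and $Z\to Z_\infty$ in law. The limits $h,h',Z_\infty$ are linear forms, which we identify with vectors. By the central limit theorem and $\nu\le C\,\Pr_y$, the law of $Z_\infty$ is at most a constant times a nondegenerate Gaussian law.

At a linear form $z$, the density defining $F$ is that of $z+G$ with $G$ standard Gaussian. Gaussian integration by parts gives $DF(z)[g]=\E[G\,g(z+G)]=\E\nabla g(z+G)$. Writing the difference of the values of $F_n$ as an integral of $DF_n$ and passing to the limit, we find that the polynomial map
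\begin{align*}
z\mapsto\int_0^1\E\nabla g\big(z+th+(1-t)h'+G\big)\,\d t
\end{align*}
vanishes at $Z_\infty$ almost surely. But its top-degree part is that of $\nabla g\ne0$, so its zero set is Lebesgue-null. This is a contradiction.
\end{IEEEproof}

Under (C.3), selecting indices in order of degree gives a set $\cI$, with $d_j$ members of each degree $j\le r$, such that $(\partial^\alpha\ell(\cdot,y))_{\alpha\in\cI}$ has nonsingular covariance.

\begin{lemma}\label{lem:ball}
Under (C.3), $\nu[(S_\alpha)_{\alpha\in\cI}\in B]\le C\operatorname{vol}(B)$ for every coordinate box $B$ whose sides are all at least $n^{-A}$.
\end{lemma}

\begin{IEEEproof}
By subdivision it suffices to treat cubes of side $n^{-A}$. Esseen's inequality \cite{Ess} bounds the probability of a cube of side $h$ by a dimensional constant times its volume times the integral of the modulus of the characteristic function over $\|s\|\le1/h$. Here that integral is
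\begin{align*}
\int_{\|s\|\le n^A}|\varphi(s/\sqrt n)|^n\,\d s,
\end{align*}
where $\varphi$ is the characteristic function of one summand. Near the origin $|\varphi(s)|\le e^{-c\|s\|^2}$, and elsewhere $|\varphi|\le1-c$ by (C.3). So the integral is at most $C+Cn^{A|\cI|}(1-c)^n$, which is bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}(b)]
If no constant $C$ works, there is a sequence of schemes as above, with $k=\prod_ik_i$, for which $\min_ik_i/e^\Gamma\to0$ or $k/(n^{p/2}e^{M\Gamma})\to0$.

Let $\cG_i$ be the set of $x^i\in\cG$ for which the integrand of \eqref{eq:local}, averaged over the other samples, is at most $C_1\delta^2$. For large $C_1$, Markov's inequality gives $\nu(\cG_i)\ge1-1/(4M)$. If $x,x'\in\cG_i$ lie in the same cell of $q_i$, then they produce the same $\zeta$ for every value of the other samples. The triangle inequality in $L^2(\nu^{M-1})$ and Lemma~\ref{lem:sep} give $\|\theta_x-\theta_{x'}\|\preceq\delta$. Hence, on the part of a cell that lies in $\cG_i$, each $S_\alpha$ ranges over an interval of length $O(\min\{1,\delta/\tau_{|\alpha|}\})$. By Lemma~\ref{lem:ball},
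\begin{align}\label{eq:cell}
\nu\big(\cG_i\cap q_i^{-1}(l)\big)\preceq e^{-\Gamma},\qquad l\in[k_i].
\end{align}
In particular $k_i\succeq e^\Gamma$.

By Lemma~\ref{lem:local} and $\delta\le1$, we have $\int\|\zeta\|^2\d\nu^M\preceq1$. So the part of $\prod_i\cG_i$ on which $\|\zeta\|\le R_n$ has measure at least $1/2$ for large $n$. By \eqref{eq:cell}, each tuple of indices accounts for $O(e^{-M\Gamma})$ of this measure. Thus $k(y)\succeq e^{M\Gamma}$, and both alternatives are ruled out.
\end{IEEEproof}

Finite alphabets violate (C.3), and a site can then send its empirical distribution exactly. For a scalar target, this is the only saving that the lattice structure offers.

\begin{theorem}\label{thm:finite}
Let $p=1$, $M\ge2$, and let the observations take values in $\{0,\ldots,d\}$. Assume that (C.2) holds, that each $\ell(x,\cdot)$ is real-analytic near $\cY$, and that the functions $\phi_x\deq\partial\ell(x,\cdot)-\partial\ell(0,\cdot)$, $x\in[d]$, are linearly independent. Then $d_j=\mathbf 1\{j\le d\}$, and both parts of Theorem~\ref{thm:sep} hold, without (C.3), with $\min\{\Gamma,\frac d2\log n\}$ in place of $\Gamma$.
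\end{theorem}

The proof uses the following case of the nondivergence theorem of Kleinbock and Margulis \cite[Prop.~3.4 and Thm.~5.2]{KM}. It was applied to Wronskian matrices in \cite{BBG}.

\begin{proposition}\label{prop:KM}
Let $V$ be a finite-dimensional space of real-analytic functions on an open interval $B_0$. There are a subinterval $B$ and constants $C,\kappa>0$ with the following property. Suppose that all minors of $h:B_0\to GL_d(\R)$ lie in $V$, and that for some $c_0\in(0,1/d]$,
\begin{align*}
\sup_{y\in B}\|h(y)w_1\wedge\cdots\wedge h(y)w_l\|_\infty\ge c_0
\end{align*}
for all linearly independent $w_1,\ldots,w_l\in\Z^d$. Then the length $\varrho(y)$ of a shortest nonzero vector of $h(y)\Z^d$ satisfies $\operatorname{vol}\{y\in B:\varrho(y)<s\}\le C(s/c_0)^\kappa$ for $s\le c_0$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Condition (C.1) is automatic. Linearly independent analytic functions have a Wronskian that is not identically zero, which gives the values of $d_j$.

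For achievability, Hoeffding's inequality shows that, outside an event of probability $O(n^{-2A})$, the letter counts at site $i$ are within $\tO(\sqrt n)$ of their means under $P_{y_i}$. They can therefore be sent in place of the shape, using $\frac d2\log n+O(\log\log n)$ nats, and they determine $\eta$.

For the converse, enlarge $A$ so that $r\ge d$. Only \eqref{eq:cell} used (C.3), so it suffices to prove \eqref{eq:cell} with right side $\max\{e^{-\Gamma},n^{-d/2}\}$. Put $\beta_j=\sqrt n\min\{1,\delta/\tau_j\}$ for $j\in[d]$. These numbers are nondecreasing, and their geometric mean $\beta$ satisfies $\beta^d=n^{d/2}e^{-\Gamma}$. Let $h(y)$ have entries $h_{jx}(y)=(\beta/\beta_j)\phi_x^{(j-1)}(y)$, on an interval $B_0$ where neither $f$ nor the Wronskian vanishes. Its minors lie in a space $V$ that does not depend on $n$ or $\epsilon$.

The coordinate of $hw_1\wedge\cdots\wedge hw_l$ given by the first $l$ rows equals $\prod_{j\le l}(\beta/\beta_j)\ge1$ times the Wronskian of $l$ independent combinations of the $\phi_x$. By compactness of the Grassmannian, the supremum of the modulus of this Wronskian over $B$ is at least $c\|w_1\wedge\cdots\wedge w_l\|\ge c$. Proposition~\ref{prop:KM} now gives $\int_B\varrho^{-\kappa/2}\preceq1$. Adding $\varrho^{-\kappa/2}$ to the functions in Fatou's lemma, we obtain \eqref{eq:fatou} together with $\varrho(y)\succeq1$ at some $y\in B$.

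Let $w\in\Z^d$ be the difference of the count vectors of two samples in $\cG_i\cap q_i^{-1}(l)$. Their values of $S_j$ differ by $n^{-1/2}\sum_xw_x\phi_x^{(j-1)}(y)$, so $\|h(y)w\|\preceq\beta$ by the argument preceding \eqref{eq:cell}. By packing, there are $O((1+\beta)^d)$ such $w$. Each count vector has probability $O(n^{-d/2})$, and the required bound follows.
\end{IEEEproof}

\section{A sharp bound for interactive protocols}

With interaction, a site can learn where the posterior lies before describing its likelihood, so Lemma~\ref{lem:sep} no longer yields a lower bound. One might then expect a cost of $O(\log(1/\epsilon))$. We show that this is false and find the correct cost. The protocol needs one more assumption, which keeps the boundary of $\cY$ from cutting through the posterior.
\begin{enumerate}
\item[(C.4)] $f$ vanishes on the boundary of $\cY$. On $\{f>0\}$ it is $C^1$ and satisfies $\|\nabla\log f\|\le C(1+|\log f|)^C$.
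\end{enumerate}
An example is $f(y)\propto\exp(-\sum_l(1-y_l^2)^{-1})$.

\begin{theorem}\label{thm:int}
Let $M\ge2$, and let the model be fully curved and satisfy (C.1)--(C.3). With $\Gamma^*$ as in \eqref{eq:Gammastar}, there is a constant $C$ such that the following hold for $n\ge C$ and $n^{-A}\le\epsilon\le n^{-1/2}$.
\begin{enumerate}
\item[(a)] If (C.4) holds and $\log k\ge\frac p2\log n+M\Gamma^*+C\log\log n$, then $\reg^*_k\le\epsilon^2$. Three rounds of simultaneous messages suffice.
\item[(b)] If $\reg^*_k\le\epsilon^2$, then $\log k\ge\frac p2\log n+M\Gamma^*-C$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $p=1$, $M=2$, a prior satisfying (C.4), and regret $n^{-2a}$. The total communication divided by $\log n$ has the following limits.
\begin{center}
\begin{tabular}{l|cccc}
 & $a=1/2$ & $a=1$ & $a=2$ & $a=4$\\ \hline
Single encoder (upper bound) & 0.5 & 1 & 2 & 4\\
Gaussian noise, separate quantizers & 0.5 & 1.5 & 3.5 & 7.5\\
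Cauchy noise, interaction & 0.5 & 1.5 & 3.5 & 11.5\\
Cauchy noise, separate quantizers & 0.5 & 1.5 & 6.5 & 28.5
\end{tabular}
\end{center}
\end{remark}

In both proofs, $m$ is the least integer such that $m\ge2$ and $\epsilon\ge n^{-m}$. Note that $m\le r$. Set $e_1=0$, so that $d_j=e_j+e_{j-1}$ for $j\ge2$. For any numbers $l_j$,
\begin{align}\label{eq:abel}
\sum_{j=2}^{m-1}d_jl_j+e_{m-1}l_m=\sum_{j=2}^{m-1}e_j(l_j+l_{j+1}).
\end{align}
Also, $\Gamma^*=p\log(1/\delta)+\sum_{j=2}^{m-1}e_j\log(\tau_j\tau_{j+1}/\delta)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:int}(a)]
If $\epsilon\ge1/n$, then $\Gamma^*=\Gamma$ and Theorem~\ref{thm:sep} applies. Otherwise $\tau_m\tau_{m+1}\le\delta<\tau_{m-1}\tau_m$. We assign to degree $j$ an accuracy that depends only on its parity:
\begin{align*}
\gamma_j\deq\begin{cases}\tau_m,&j\equiv m\pmod2,\\ \min\{\delta/\tau_m,\,n^{-1/2}\},&\text{otherwise.}\end{cases}
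\end{align*}
For $m\ge3$ the minimum is $\delta/\tau_m$. With $\gamma\deq\max\{\gamma_1,\gamma_2\}$, we have
\begin{align}\label{eq:gammas}
\gamma_1\gamma_2\le\delta,\qquad\gamma\le n^{-1/2},\qquad\min\{\gamma_1,\gamma_2\}\ge\max\{\delta,\,n^{-1/2}\gamma\}.
\end{align}
Furthermore, $\tau_j\ge\gamma_j$ for $j<m$ and $\tau_j\le\gamma_j$ for $j\ge m$.

As before, it suffices to attain regret $\tO(\epsilon^2)$. We work on $\cT\cap\{f(Y)\ge n^{-2A}\}$, whose complement has probability $O(n^{-2A})$. By (C.4), $\nabla\log f=\tO(1)$ as long as $\log f$ stays within $1$ of $\log f(Y)$. Hence $\log f$ is $\tO(1)$-Lipschitz on a ball of radius $\log^{-C}n$ around $Y$, and this ball lies in the interior of $\cY$. Costs below are stated up to $O(\log\log n)$.

\emph{Round 1.} The sites send the messages of Theorem~\ref{thm:sep}(a) for $\epsilon=1/n$. This costs $\frac p2\log n$ in total for the location, plus $p\log\sqrt n$ per site. For $w\in\cB$, \eqref{eq:W} gives
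\begin{align*}
n^{-1/2}\nabla L_{X^i}(w)=-\sqrt n\,\nabla_wD(y_i,w)+\nabla W_{X^i,y_i}(y_i)+\tO(n^{-1/2}).
\end{align*}
So the board determines each of these normalized scores to within $\tO(n^{-1/2})$. Let $z\in\cB$ minimize the norm of the sum of the public approximations. By Lemma~\ref{lem:basic}(iv), the maximizer of $\sum_iL_{X^i}$ lies in $\cB$. It is interior to $\cY$, so the true sum vanishes there. Consequently
\begin{align}\label{eq:center}
n^{-1/2}\sum_i\nabla L_{X^i}(z)=\tO(n^{-1/2}).
\end{align}

\emph{Round 2.} Site $i$ describes $\theta_{X^i,z}$, whose coefficients of degree $j$ are $\tO(\tau_j)$ by Lemma~\ref{lem:basic}(iii). It sends the coefficients of degree $j<m$ to accuracy $\gamma_j$, and the others are set to zero. Call the result $\hat\theta_i$. The linear part is $n^{-1/2}\nabla L_{X^i}(z)$, which is already known to within $\tO(n^{-1/2})$. So the cost per site is
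\begin{align*}
p\log(n^{-1/2}/\gamma_1)+\sum_{j=2}^{m-1}d_j\log(\tau_j/\gamma_j).
\end{align*}

Let $\pi$ be the publicly known law on $\{\|u\|\le2\log^2n\}$ with density proportional to
\begin{align*}
f(z+u/\sqrt n)\exp\Big[-MnD(z,z+u/\sqrt n)+\sum_i\hat\theta_i(u)\Big].
\end{align*}
This ball contains $\sqrt n(Y-z)$. The posterior of $\sqrt n(Y-z)$, conditioned on the ball, is proportional to $e^g\pi$, where
\begin{align*}
g=\sum_ig_i,\qquad g_i(u)=\sqrt n\,W_{X^i,z}(z+u/\sqrt n)-\hat\theta_i(u).
\end{align*}
Site $i$ knows $g_i$. By Lemma~\ref{lem:basic}(v), the odd part of $g_i$ is $\tO(\gamma_1)$ and its even part is $\tO(\gamma_2)$.

By \eqref{eq:center}, Lemma~\ref{lem:basic}(ii), and the Lipschitz bound on $\log f$, the log-density of $\pi$ is an even function plus $\tO(n^{-1/2})$. Therefore
\begin{align}\label{eq:odd}
\E_\pi\phi=\tO(n^{-1/2}\sup|\phi|)\qquad\text{for every odd }\phi.
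\end{align}
By \eqref{eq:gammas} and \eqref{eq:odd}, the odd and even parts of $\bar g_i=g_i-\E_\pi g_i$ are also $\tO(\gamma_1)$ and $\tO(\gamma_2)$. It follows that
\begin{align*}
\E_\pi[U\bar g_i]=\tO(\gamma_1+n^{-1/2}\gamma_2)=\tO(\gamma_1).
\end{align*}
Let $\psi$ be as in Lemma~\ref{lem:tilt}(ii). In $U\bar g^2$, only the cross term between the odd and even parts of $\bar g$ is even. Also $\E_\pi U=\tO(n^{-1/2})$. Thus, by \eqref{eq:gammas} and \eqref{eq:odd},
\begin{align*}
\psi''(0)=\tO(\gamma_1\gamma_2+n^{-1/2}\gamma^2)=\tO(\delta),\qquad\psi'''=\tO(\gamma^3)=\tO(\delta).
\end{align*}
Taylor's theorem gives $\psi(1)=\E_\pi U+\sum_i\E_\pi[U\bar g_i]+\tO(\delta)$.

\emph{Round 3.} Site $i$ sends $\E_\pi[U\bar g_i]$ to accuracy $\delta$, at cost $p\log(\gamma_1/\delta)$. This is a linear correction in the spirit of one-step estimation \cite{JLY}. The board now determines $z+\psi(1)/\sqrt n$ to within $\tO(\epsilon)$, and Lemma~\ref{lem:tilt}(i) gives regret $\tO(\epsilon^2)$.

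Apart from the location, each site has spent $p\log(1/\delta)+\sum_{j=2}^{m-1}d_j\log(\tau_j/\gamma_j)$. Apply \eqref{eq:abel} with $l_j=\log(\tau_j/\gamma_j)$. Here $l_m=0$, and $\gamma_j\gamma_{j+1}=\delta$ whenever the sums are nonempty. The cost is therefore $\Gamma^*$.
\end{IEEEproof}

The converse shows that $\eta$ cannot be nearly constant on a large product set. This is the discrepancy method of communication complexity \cite{CG}. The role of the mixed Hessian recalls Abelson's bound for real-valued messages \cite{Abe}. The analytic input is the following theorem of H\"ormander \cite{Hor}; see also \cite[Ch.~IX]{Ste}.

\begin{proposition}\label{prop:Hor}
Let $B\subset\R^N$ be a ball centered at the origin, and let $\mathsf H$ be an invertible matrix. Let $\Phi$ be a smooth real function on $2B\times2B$ with $\|\partial_v\partial_{v'}\Phi-\mathsf H\|\le1/(2\|\mathsf H^{-1}\|)$ in operator norm. Then, for $\lambda>0$ and $\rho,\rho'\in L^2(B)$,
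\begin{align*}
\Big|\iint e^{\mathrm i\lambda\Phi(v,v')}\rho(v)\rho'(v')\,\d v\,\d v'\Big|\le C\lambda^{-N/2}\|\rho\|_2\|\rho'\|_2 .
\end{align*}
The constant depends only on $B$, $\mathsf H$, and bounds on finitely many derivatives of $\partial_v\partial_{v'}\Phi$.
\end{proposition}

The uniformity of the constant is visible in the usual proof. After a smooth cutoff in $v'$, the kernel of the associated operator composed with its adjoint has phase $\Phi(v,\cdot)-\Phi(\tilde v,\cdot)$. The gradient of this phase has norm at least $c\|v-\tilde v\|$, and its higher derivatives are $O(\|v-\tilde v\|)$. Integration by parts bounds the kernel by $C(1+\lambda\|v-\tilde v\|)^{-N-1}$, and Schur's test applies.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:int}(b)]
We use the reduction of Section~\ref{sec:sep}, along a subsequence on which $m$ is constant. It suffices to show that $k(y)\succeq e^{M\Gamma^*}$. Since the model is fully curved, $\cI$ contains all indices of degrees $1,\ldots,r$.

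\emph{Step 1: a nondegenerate set of coefficients.} Group the indices with $2\le|\alpha|\le m-1$ into chains according to $(\alpha_2,\ldots,\alpha_p)$. The degrees along a chain are consecutive and end at $m-1$. Taking alternating sums, we see that exactly $e_{m-1}$ chains have odd length. Extend each of these by its next index, which has degree $m$. Let $\cJ$ consist of all the resulting chains and the $p$ indices of degree one.

Since $\cJ$ contains every nonzero index of degree below $m$, the span $\cP_\cJ$ of $\{u^\alpha\}_{\alpha\in\cJ}$ is also spanned, modulo constants, by the Hermite polynomials $\{\mathrm{He}_\alpha\}_{\alpha\in\cJ}$. Let $\xi_0=(1,0,\ldots,0)$. On $\cP_\cJ$, put $\mathsf L=DF(0)$ and $\mathsf Q=\langle\xi_0,D^2F(0)\rangle$. For a standard Gaussian $G$,
\begin{align*}
\mathsf L[\mathrm{He}_\alpha]=\E[G\,\mathrm{He}_\alpha(G)],\qquad
\mathsf Q[\mathrm{He}_\alpha,\mathrm{He}_\beta]=\E[G_1\mathrm{He}_\alpha(G)\mathrm{He}_\beta(G)].
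\end{align*}
So $\mathsf L$ is the identity in degree one and vanishes in higher degrees. By the three-term recurrence, $\mathsf Q[\mathrm{He}_\alpha,\mathrm{He}_\beta]\ne0$ exactly when $\alpha-\beta=\pm\xi_0$. The restriction of $\mathsf Q$ to $\ker\mathsf L$ is thus block diagonal, with one block for each chain. Each block is tridiagonal of even size, with zero diagonal and nonzero adjacent entries, and is therefore invertible. Hence
\begin{align*}
\mathsf H\deq\begin{pmatrix}0&\mathsf L\\ \mathsf L^{\mathsf T}&\mathsf Q\end{pmatrix}
\end{align*}
is an invertible matrix of size $N=p+|\cJ|$.

For $v=(\xi,a)$ and $v'=(\xi',a')$ in $\R^p\times\cP_\cJ$, and for parameters $b\in\cP$ and $\zeta\in\R^p$, define
\begin{align*}
\Phi(v,v')\deq\big\langle\xi_0+\xi+\xi',\ F_n(a+a'+b)-\zeta\big\rangle .
\end{align*}
(Auxiliary frequency variables are a standard device for averaging operators \cite[Ch.~XI]{Ste}.) The mixed Hessian of $\Phi$ does not depend on $\zeta$, and at $v=v'=0$, $b=0$ it tends to $\mathsf H$. By Lemma~\ref{lem:local}, we can choose the constant $t_0$ in the definition of $\cG$ so small that Proposition~\ref{prop:Hor} applies to the ball $B$ of radius $3t_0$, uniformly in large $n$, in $\|b\|\le2Mt_0$, and in $\zeta$.

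\emph{Step 2: accurate transcripts.} Call a transcript, with input set $E=E_1\times\cdots\times E_M$ and normalized output $\zeta$, \emph{accurate} if $\nu^M(E)>0$ and the $\nu^M$-average of $\|F_n(\sum_i\theta_{x^i})-\zeta\|^2$ over $E$ is at most $C_1\delta^2$. By \eqref{eq:local}, accurate transcripts have total measure at least $1/2$ when $C_1$ is large. Their outputs satisfy $\|\zeta\|\preceq1$, so they are counted in $k(y)$. It remains to show that $\nu^M(E)\preceq e^{-M\Gamma^*}$ for each of them.

At sites $1$ and $2$, add independent noise, uniform on $[0,n^{-A}]$, to every $S_\alpha$. This changes $F_n$ by $O(\delta)$. For $i=1,2$, let $\rho_i$ be the density on $\cP$ of the perturbed polynomial under the restriction of $\nu$ to $E_i$. It has mass $\nu(E_i)$ and is supported in a box with sides $O(\tau_{|\alpha|})$. By Lemma~\ref{lem:ball}, it is bounded by $C\prod_{\alpha\in\cI}\tau_{|\alpha|}^{-1}$. Split each polynomial into its part $a\in\cP_\cJ$ and its remaining coefficients $\tilde a$. Cauchy--Schwarz and $\|\rho_i\|_2^2\le\|\rho_i\|_\infty\nu(E_i)$ give
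\begin{align}\label{eq:L2}
\int\|\rho_i(\cdot,\tilde a)\|_2\,\d\tilde a
\preceq\Big(\prod_{\alpha\in\cI\setminus\cJ}\tau_{|\alpha|}\Big)^{1/2}\|\rho_i\|_2
\preceq\Big(\nu(E_i)\prod_{\alpha\in\cJ}\tau_{|\alpha|}^{-1}\Big)^{1/2}.
\end{align}

\emph{Step 3: the size of a product set.} Let $\xi,\xi'$ be independent and uniform on the ball of radius $t_0$ in $\R^p$. Let $a,a'$ be the $\cP_\cJ$-parts of the two perturbed polynomials. Let $b$ be the sum of their remaining parts and of the polynomials of the other sites. For large $n$ we have $v,v'\in B$ and $\|b\|\le2Mt_0$.

Since $|\Phi|\le2\|F_n-\zeta\|$ and the transcript is accurate, the average of $\Phi^2$ over $E$ is $O(\delta^2)$. Take $\lambda=c/\delta$ with $c$ small. The inequality $\cos t\ge1-t^2/2$ gives
\begin{align*}
\big|\E[e^{\mathrm i\lambda\Phi}\mathbf 1_E]\big|\ge\frac12\prod_i\nu(E_i),
\end{align*}
where the samples have law $\nu^M$. On the other hand, fix the variables that make up $b$, apply Proposition~\ref{prop:Hor} in $(v,v')$, and then integrate using \eqref{eq:L2}. This yields
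\begin{align*}
\big|\E[e^{\mathrm i\lambda\Phi}\mathbf 1_E]\big|\preceq\delta^{N/2}\sqrt{\nu(E_1)\nu(E_2)}\,\prod_{\alpha\in\cJ}\tau_{|\alpha|}^{-1}\prod_{i\ge3}\nu(E_i).
\end{align*}
Comparing the two bounds, we obtain
\begin{align*}
\nu(E_1)\nu(E_2)\preceq\delta^{2p}\prod_{\alpha\in\cJ,\ |\alpha|\ge2}\frac{\delta}{\tau_{|\alpha|}^2}=e^{-2\Gamma^*},
\end{align*}
where the equality is \eqref{eq:abel} with $l_j=\log(\tau_j^2/\delta)$. The same bound holds for any two sites. Multiplying over the pairs $(1,2),(2,3),\ldots,(M,1)$ and taking a square root gives $\nu^M(E)\preceq e^{-M\Gamma^*}$.
\end{IEEEproof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:int}, let $\epsilon=n^{-a}$. The ratios $\Gamma/\log n$ and $\Gamma^*/\log n$ do not depend on $n$, and as $a\to\infty$,
\begin{align*}
\frac{\Gamma}{\log n}\sim\frac{2^pa^{p+1}}{(p+1)!},\qquad\frac{\Gamma^*}{\log n}\sim\frac{a^{p+1}}{2\,(p+1)!}.
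\end{align*}
In particular, there are no constants $c,C>0$ such that $\reg^*_k\le Ck^{-c}$ for all $n$ and $k$.
\end{corollary}

\begin{IEEEproof}
Since $d_j\sim j^{p-1}/(p-1)!$, we have $\sum_jd_j(t-j)_+\sim t^{p+1}/(p+1)!$. Taking $t=2a$ gives the first formula. The second follows from $d_j=e_j+e_{j-1}$ and $0\le e_j\le d_j$, which imply $\sum_{j\ge2}d_j(a-j)_+=2\sum_{j\ge2}e_j(a-j)_++O(a^p)$. A bound $Ck^{-c}$ would give regret $n^{-2a}$ with $\log k=(2a/c)\log n+O(1)$. For a large fixed $a$ and $n\to\infty$, this contradicts Theorem~\ref{thm:int}(b).
\end{IEEEproof}

Thus the polynomial decay of the regret in $k$, which for a single encoder holds uniformly in the sample size \cite{LRM}, fails for fully curved models once the data are split between two sites, however many rounds are allowed.

\end{document}
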